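\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,dsfont,enumitem}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\X}{\mathbb{X}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\bO}{\mathbb{O}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\one}{\mathds{1}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\fd}{\mathsf{h}}
\newcommand{\sect}[1]{|#1|_{\mathrm{sect}}}
\newcommand{\hn}[1]{\|#1\|_{\mathcal{H}}}

\title{A Short Proof of the Sectorial Error Bound for\\ Koopman--Zubov Approximation via Inexact Iteration}
\author{Claude}
\date{Autonomous unpublished manuscript}

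\begin{document}
\maketitle

\begin{abstract}
This paper is concerned with Tang's error bound for a kernel estimate of the Zubov function, whose positivity set is the domain of attraction (DOA) of an equilibrium. The setting is a locally exponentially stable equilibrium in a compact forward-invariant state space, with a Zubov--Koopman operator that is bounded on a reproducing kernel Hilbert space containing the one-step loss. Written by Horner's rule, the estimate is the last term of an inexact Zubov iteration, so a single pointwise comparison bounds its error. This proves the full theorem, with a smaller constant, and needs no spectral theory, series expansion of the Zubov function, or perturbation of operator powers. With adjusted constants, the proof also covers every continuous positive definite cost that is bounded by a multiple of the distance to the equilibrium, however small the cost is. Separately, under an interior cone condition, an elementary argument gains one order in the fill-distance term of the regression error.
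\end{abstract}

\noindent\textbf{Keywords} Domain of attraction, inexact iteration, kernel ridge regression, Zubov--Koopman operator.

\section{Introduction}
Local stability of an equilibrium does not tell how large a disturbance a nonlinear system can recover from. That information is carried by the domain of attraction (DOA). Zubov \cite{zubov} described this set through a single scalar function, and the maximal Lyapunov functions of \cite{vannelli} serve the same purpose. Closed forms are rare, so the DOA is usually approximated, for instance by semidefinite programs for polynomial models \cite{henrion} or by neural networks \cite{liu}.

When only trajectory data are available, a linear formulation is attractive. Meng, Zhou and Liu \cite{meng} introduced the \emph{Zubov--Koopman operator} $Z$, whose iterates on the constant function converge to the Zubov function $\zeta$. In \cite{tang-weighted}, this operator was learned on a weighted reproducing kernel Hilbert space (RKHS), assuming that both it and its estimate are contractive. Errors that shrink in proportion to the distance from the equilibrium were obtained for kernel Koopman models in \cite{bold}. A kernel with such a proportionality built in was proposed in \cite{tang-ye}, and uniform prediction bounds for it are given in \cite{tang-rkbs}.

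The closest work is that of Tang \cite{tang}, to whom the estimator and the theorem discussed here are due. Its main result \cite[Theorem 4.7]{tang} is a \emph{sectorial} bound: the error in $\zeta(x)$ is at most an explicit multiple of $|x|$. The proof there, the only one we know of, has two stages. First, $Z$ is shown to have spectral radius below $1$ on a Banach space, $I-Z$ is inverted, and the resulting Neumann series is identified with $\one-\zeta$. Second, this series is compared term by term with its learned counterpart. Each difference of operator powers is expanded into a further sum, and the double sum, the zeroth term and the tail are bounded separately.

We replace both stages by one observation. In nested form, the estimator \emph{is} the iteration $z\mapsto Zz$ started at $\one$, with one regression error committed per step. Since $Z$ preserves inequalities and fixes $\zeta$, these errors can be added up pointwise. Accumulating one-step errors is the standard way to analyze approximate value iteration \cite{bertsekas,farahmand}, and we borrow it from there. From \cite{tang} we keep the idea of splitting an orbit at an entrance time, and we prove the resulting estimate afresh.

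\paragraph{Technical contributions.} For a compact forward-invariant state space and a locally exponentially stable origin, the following results are obtained.
\begin{enumerate}[label=(\roman*)]
\item We prove all parts of \cite[Theorem 4.7]{tang}, under its hypotheses and with a smaller constant (Theorem \ref{th:main}). The entire proof is in Appendices \ref{pf:orbit}--\ref{pf:main}. The uniqueness of the Zubov function as an invariant element becomes a by-product (Corollary \ref{cor:invariant}).
\item We show that the cost $\omega$ need not be large. With other stability constants, the same proof applies to any continuous positive definite $\omega$ with $\omega(x)\le c_\omega|x|$. The RKHS hypothesis of \cite{tang} (Assumption \ref{as:rkhs}) is retained.
\item The theorem is stated in terms of a regression error $\varepsilon_n$. To reach a rate in the fill distance $\fd$ without quoting a sampling inequality, we prove $\varepsilon_n\lesssim\fd^{s-d/2}+\fd^{-1}\sqrt\lambda$ for small $\fd$ under an interior cone condition (Lemma \ref{lem:fill}). Here $s>d/2$ is the smoothness of the kernel, $d$ the dimension and $\lambda$ the regularization. The exponent in \cite{tang} is $s-1-d/2$. This lemma is not used in (i) or (ii).
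\end{enumerate}

\paragraph{Organization and notation.} Section \ref{sec:prelim} fixes the setting. Section \ref{sec:operator} treats inexact iterations of $Z$, and Section \ref{sec:learning} applies the result to the estimator. An example and conclusions follow in Sections \ref{sec:example} and \ref{sec:conclusions}. The Appendix contains the proofs, none of which invokes a result of \cite{tang}.

We write $\one$ for the constant function $1$, $\nu(x)=|x|$ for the Euclidean norm, and $\B(x,R)$ for a closed ball. Absolute values of functions and inequalities between functions are pointwise. For any $g:\X\to\R$, $\sect{g}$ is the least $M\ge0$ with $|g|\le M\nu$, or $\infty$ if there is none.

\section{Preliminaries}\label{sec:prelim}
This section collects the objects that appear in the theorem. Consider the system
\[
\dot x=f(x),\qquad x\in\X\subset\R^d,
\]
and let $S^t$ be its flow.

\begin{assumption}[State space]\label{as:X}
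The set $\X$ is compact and forward invariant, has a Lipschitz boundary, and contains the origin in its interior. The vector field $f$ is $C^1$ on $\X$ and vanishes at the origin.
\end{assumption}

\begin{definition}[Domain of attraction]
The DOA is $\mathbb{A}=\{x\in\X: S^t(x)\to0\text{ as }t\to\infty\}$.
\end{definition}

\subsection{Linear--Sobolev Kernel}
Fix $s>d/2$ and a radial Sobolev kernel $\rho$ of smoothness $s$. That is, for some $c_2\ge c_1>0$,
\[
\rho(|x|)=\int_{\R^d}\e^{\ii\xi^\top x}\mu(\xi)\dd\xi,\qquad c_1(1+|\xi|^2)^{-s}\le\mu(\xi)\le c_2(1+|\xi|^2)^{-s}.
\]

\begin{definition}[Linear--Sobolev kernel \cite{tang-ye}]
Let $\mathring\kappa(x,x')=(x^\top x')\rho(|x-x'|)$. Its RKHS on $\X$ is denoted by $\cH$, and $\mathring\phi(x)=\mathring\kappa(x,\cdot)$.
\end{definition}

Since $g(x)=\langle g,\mathring\phi(x)\rangle$ and $\hn{\mathring\phi(x)}^2=\rho(0)|x|^2$, every $g\in\cH$ satisfies $\sect{g}\le\sqrt{\rho(0)}\,\hn{g}$.

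\subsection{Zubov--Koopman Operator and Zubov Function}
Let $\omega:\X\to[0,\infty)$ be a continuous cost.

\begin{definition}[Zubov--Koopman operator \cite{meng} and Zubov function]
For $t\ge0$ and any function $g:\X\to\R$, set
\[
w_t(x)=\exp\Big(-\int_0^t\omega(S^\tau(x))\dd\tau\Big),\qquad Z_tg=w_t\cdot(g\circ S^t),\qquad \zeta(x)=\lim_{t\to\infty}w_t(x).
\]
\end{definition}

The limit exists because $w_t(x)$ is positive and nonincreasing in $t$. The operator $Z_t$ is linear, preserves inequalities, and satisfies $|Z_tg|=Z_t|g|$. Splitting the integral gives $w_{t+t'}=w_t\cdot(w_{t'}\circ S^t)$. This identity and its limit as $t'\to\infty$ yield
\begin{equation}\label{eq:fixed}
Z_tZ_{t'}=Z_{t+t'},\qquad Z_t\zeta=\zeta.
\end{equation}
We fix a sampling interval $\Delta t>0$, write $Z=Z_{\Delta t}$, and call $\eta=\one-Z\one$ the one-step loss.

\section{Pointwise Estimates for the Zubov--Koopman Operator}\label{sec:operator}
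By definition, $Z^k\one$ tends to $\zeta$ pointwise. We ask how much of this convergence survives when every step is inexact. Because $Z$ preserves inequalities, the answer depends on its action on the single function $\nu$.

\subsection{Decay of the Discounted Distance}
\begin{assumption}[Local stability and cost]\label{as:cost}
There are a closed neighborhood $\bO\subseteq\X$ of the origin and constants $q_0\ge1$, $\beta>0$, $c_\omega>0$ and $c$ such that
\[
|S^t(x)|\le q_0\e^{-\beta t}|x|\quad(x\in\bO,\ t\ge0),\qquad \omega\ge c\ \text{ on }\X\setminus\bO,\qquad \omega\le c_\omega\nu\ \text{ on }\X.
\]
Moreover, one of the following holds, and $(q,\gamma)$ is defined accordingly.
\begin{enumerate}[label=(\alph*)]
\item $c>\ell:=\sup_{x\in\X\setminus\{0\}}x^\top f(x)/|x|^2$. Then $q=q_0$ and $\gamma=\min\{\beta,c-\ell\}$.
\item $c>0$. Then $q=q_0R/R_0$ and $\gamma=\min\{\beta,c\}$, where $R\ge R_0>0$ satisfy $\B(0,R_0)\subseteq\bO$ and $\X\subseteq\B(0,R)$.
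\end{enumerate}
If both hold, either pair may be used. We put $r=\e^{-\gamma\Delta t}\in(0,1)$.
\end{assumption}

\begin{remark}[On the two alternatives]
The sufficient cost condition \cite[Assumption 3.1]{tang} implies alternative (a), with the same $q$ and $\gamma$ as in that paper. Alternative (b) holds whenever the origin is locally exponentially stable and $0<\omega(x)\le c_\omega|x|$ for $x\ne0$: take a small ball for $\bO$ and use compactness.
\end{remark}

\begin{lemma}[Discounted distance]\label{lem:orbit}
Under Assumptions \ref{as:X} and \ref{as:cost}, $Z_t\nu\le q\e^{-\gamma t}\nu$ for all $t\ge0$, and $\sect{\one-\zeta}\le qc_\omega/\gamma$.
\end{lemma}

\subsection{Inexact Iteration}
\begin{lemma}[Comparison]\label{lem:compare}
Let Assumptions \ref{as:X} and \ref{as:cost} hold, and let $\delta\ge0$. If $z_0=\one,z_1,\ldots,z_k$ are functions on $\X$ with $|z_j-Zz_{j-1}|\le\delta\nu$ for $1\le j\le k$, then
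\[
\sect{z_k-\zeta}\le qr^k\sect{\one-\zeta}+\frac{q\delta}{1-r}.
\]
\end{lemma}

The case $\delta=0$ leads to the characterization of $\zeta$ found in \cite[Theorem 3.4]{tang}. We record it, although the error analysis does not need it.

\begin{corollary}[Unique invariant element]\label{cor:invariant}
Under Assumptions \ref{as:X} and \ref{as:cost}, $\sect{Z^k\one-\zeta}\le qr^k\sect{\one-\zeta}$ for all $k\ge0$, the function $\zeta$ is continuous, and $\mathbb{A}=\{\zeta>0\}$. If $Zz=z$ and $\sect{z-a\one}<\infty$ for some $a\in\R$, then $z=a\zeta$.
\end{corollary}

\section{The Learned Operator and Its Error}\label{sec:learning}
We now recall the estimator of \cite{tang}, together with the hypothesis under which it is defined there.

\begin{assumption}[Boundedness on the RKHS]\label{as:rkhs}
The loss $\eta$ lies in $\cH$, and $Z$ maps $\cH$ to itself with finite norm $b=\|Z\|_{\cH\to\cH}$.
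\end{assumption}

\subsection{The Estimator in Nested Form}
Given sample states $x_1,\ldots,x_n\in\X$ and $\lambda>0$, kernel ridge regression is the operator
\[
T=(C+\lambda I)^{-1}C,\qquad Cg=\sum_{i=1}^ng(x_i)\mathring\phi(x_i),
\]
on $\cH$. As $C$ is self-adjoint and positive semidefinite, both $T$ and $I-T$ have norm at most $1$. The learned operator is $TZ$, and the estimate at truncation level $k\ge1$ is
\begin{equation}\label{eq:estimator}
\widehat\zeta_k=\one-T\eta-\sum_{j=1}^{k-1}(TZ)^j\eta.
\end{equation}
Horner's rule rewrites this as $\widehat\zeta_k=\one-u_k$, where
\begin{equation}\label{eq:horner}
u_0=0,\qquad u_j=\eta+T(Zu_{j-1})\quad(1\le j<k),\qquad u_k=T(\eta+Zu_{k-1}).
\end{equation}
Indeed, $u_{k-1}=\sum_{j=0}^{k-2}(TZ)^j\eta$. If $T$ were the identity, each step of \eqref{eq:horner} would be $u\mapsto\eta+Zu$, which is $z\mapsto Zz$ in the variable $z=\one-u$. Thus Lemma \ref{lem:compare} applies directly.

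\subsection{Error Analysis}
The accuracy of one regression is measured by the finite, positive number
\[
\varepsilon_n=\sup_{\hn{g}\le1}\sect{g-Tg}.
\]

\begin{theorem}[Sectorial error bound]\label{th:main}
Let Assumptions \ref{as:X}, \ref{as:cost} and \ref{as:rkhs} hold. Put $\varsigma_k(b)=\sum_{j=0}^{k-1}b^j$ and $c_*=q\hn{\eta}/(1-\e^{-\gamma\Delta t})$. For every integer $k\ge1$ and every $x\in\X$,
\begin{equation}\label{eq:main}
|\widehat\zeta_k(x)-\zeta(x)|\le\Big[q\e^{-\gamma k\Delta t}\sect{\one-\zeta}+c_*\,\varsigma_k(b)\,\varepsilon_n\Big]|x|.
\end{equation}
This has the following consequences.
\begin{enumerate}[label=(\roman*)]
\item If $b<1$, the sum in \eqref{eq:estimator} converges for $k=\infty$, and $|\widehat\zeta_\infty(x)-\zeta(x)|\le c_*(1-b)^{-1}\varepsilon_n|x|$.
\item If $b\ge1$ and $\varepsilon_n<1$, then for $k=\lceil\log(1/\varepsilon_n)/(\gamma\Delta t+\log b)\rceil$,
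\[
|\widehat\zeta_k(x)-\zeta(x)|\le\Big(\frac{q^2c_\omega}{\gamma}+c_*k\Big)\varepsilon_n^\theta\,|x|,\qquad\theta=\frac{\gamma\Delta t}{\gamma\Delta t+\log b}\in(0,1].
\]
\end{enumerate}
\end{theorem}

\begin{remark}[Relation to the original statement]
In \cite[Theorem 4.7]{tang}, the place of $c_*$ is taken by
\[
c_\eta=\hn{\eta}\Big(1+\frac{q\max\{1,b\}}{1-\e^{-\gamma\Delta t}}\Big)\ge\hn{\eta}+c_*.
\]
The condition $\varepsilon_n<1$ in (ii) says exactly that the prescribed $k$ is a positive integer, and is implicit there. Hence Theorem \ref{th:main} under alternative (a) contains that theorem in full.
\end{remark}

To express $\varepsilon_n$ through the sample, two standard geometric notions are used \cite{wendland}.

\begin{definition}[Fill distance and interior cone condition]
The fill distance is $\fd=\sup_{x\in\X}\min_i|x-x_i|$. The set $\X$ satisfies an interior cone condition if each of its points is the vertex of a cone contained in $\X$, whose positive angle and radius do not depend on the point.
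\end{definition}

\begin{lemma}[Regression error]\label{lem:fill}
Let the compact set $\X$ satisfy an interior cone condition, and let $s>d/2$. There are $c_\X,\fd_0>0$, determined by $\X$, $s$ and $\rho$, such that $\fd\le\fd_0$ implies
\[
\varepsilon_n\le c_\X\big(\fd^{s-d/2}+\fd^{-1}\sqrt\lambda\big).
\]
\end{lemma}

\begin{remark}[Rates]
The corresponding result \cite[Lemma 4.6]{tang} has $\fd^{s-1-d/2}$ as its first term, and also needs $s>1+d/2$ and a star-shaped $\X$. It is deduced from the gradient sampling inequality of \cite{rieger}. Our proof of this lemma is longer than that deduction, since it does not quote such an inequality. It uses the norming set argument of \cite{jetter,narcowich} and a frequency splitting in the manner of \cite{wu}. The extra order comes from keeping the linear factor of the kernel in the approximating polynomial.

Under the hypotheses of both Theorem \ref{th:main} and Lemma \ref{lem:fill}, take $\lambda\le\fd^{2(s+1-d/2)}$ and let $\fd\to0$. The sectorial error is then $O(\fd^{s-d/2})$ in case (i) and $O(\fd^{\theta(s-d/2)}\log(1/\fd))$ in case (ii).
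\end{remark}

\section{An Example with a Small Cost}\label{sec:example}
The estimator is unchanged, so we refer to \cite{tang} for numerical experiments and only illustrate the scope of alternative (b). Consider
\[
\dot x=-x(1-x^2)(4-x^2),\qquad\X=[-2,2],\qquad\omega(x)=\alpha x^2.
\]
Here $\mathbb{A}=(-1,1)$, and integrating $f\zeta'=\omega\zeta$ gives $\zeta(x)=[4(1-x^2)/(4-x^2)]^{\alpha/6}$ on $\mathbb{A}$. We have $\ell=9/4$, while $c\le\omega(1)=\alpha$ because the equilibrium $1$ lies outside $\bO$. Alternative (a) therefore fails for $\alpha\le9/4$. With $\bO=[-1/2,1/2]$, alternative (b) holds for every $\alpha>0$, with $q=4$ and $\gamma=\min\{45/16,\alpha/4\}$.

\section{Conclusions}\label{sec:conclusions}
The kernel estimate of the Zubov function has been identified as an inexact iteration of an order-preserving operator, which reduces its sectorial error bound to a pointwise comparison. The argument also shows that the size of a positive definite cost affects only the constants and the rate.

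Boundedness of $Z$ on the RKHS is still assumed, and it enters only through the norms of the functions that are regressed in \eqref{eq:horner}. When $b>1$, the available bound on these norms grows geometrically, which is the sole reason for $\theta<1$. Conditions that keep them bounded would give an error linear in $\varepsilon_n$, and seem worth investigating.

\appendix
\section{Proofs}
\subsection{Proof of Lemma \ref{lem:orbit}}\label{pf:orbit}
Fix $x$ and $t$. Let $\tau$ be the first time in $[0,t]$ at which the orbit of $x$ is in the closed set $\bO$, with $\tau=t$ if there is none. Then $w_t(x)\le\e^{-c\tau}$ and $|S^t(x)|\le q_0\e^{-\beta(t-\tau)}|S^\tau(x)|$. Under (a), Gr\"onwall's inequality gives $|S^\tau(x)|\le\e^{\ell\tau}|x|$. Under (b), $|S^\tau(x)|\le(R/R_0)|x|$, because $\tau=0$ or $|x|\ge R_0$. Multiplying the three bounds gives $w_t(x)|S^t(x)|\le q\e^{-\gamma t}|x|$, which is the first claim. Since $-\partial_tw_t=Z_t\omega$, it follows that
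\[
\one-\zeta=\int_0^\infty Z_t\omega\dd t\le c_\omega\int_0^\infty Z_t\nu\dd t\le\frac{qc_\omega}{\gamma}\,\nu.\tag*{$\square$}
\]

\subsection{Proof of Lemma \ref{lem:compare}}\label{pf:compare}
By \eqref{eq:fixed}, $|z_j-\zeta|\le Z|z_{j-1}-\zeta|+\delta\nu$. Iterating this inequality, and using $Z^j\nu\le qr^j\nu$ from Lemma \ref{lem:orbit}, we obtain
\[
|z_k-\zeta|\le Z^k|\one-\zeta|+\delta\sum_{j=0}^{k-1}Z^j\nu\le\Big(qr^k\sect{\one-\zeta}+\frac{q\delta}{1-r}\Big)\nu.\tag*{$\square$}
\]

\subsection{Proof of Theorem \ref{th:main}}\label{pf:main}
Let $g_j$ be the argument of $T$ in step $j$ of \eqref{eq:horner}. Since $\|T\|\le1$, both $u_j$ and $g_j$ have norm at most $\hn{\eta}+b\hn{u_{j-1}}$, hence at most $\varsigma_j(b)\hn{\eta}$ by induction. Because $Z\one=\one-\eta$, the functions $z_j=\one-u_j$ satisfy
\[
|z_j-Zz_{j-1}|=|\eta+Zu_{j-1}-u_j|=|g_j-Tg_j|\le\varepsilon_n\,\varsigma_k(b)\hn{\eta}\,\nu,\qquad1\le j\le k.
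\]
As $z_0=\one$ and $z_k=\widehat\zeta_k$, Lemma \ref{lem:compare} gives \eqref{eq:main}.

In case (i), $\|TZ\|\le b<1$, so the sum in \eqref{eq:estimator} converges in $\cH$ and thus pointwise. Now let $k\to\infty$ in \eqref{eq:main}. In case (ii), $k=\lceil L\rceil$, where $L=\log(1/\varepsilon_n)/(\gamma\Delta t+\log b)$ satisfies $r^L=\varepsilon_nb^L=\varepsilon_n^\theta$. Hence $r^k\le\varepsilon_n^\theta$ and $\varepsilon_n\varsigma_k(b)\le k\varepsilon_nb^{k-1}\le k\varepsilon_n^\theta$. Insert these bounds and $\sect{\one-\zeta}\le qc_\omega/\gamma$ into \eqref{eq:main}. \qed

\subsection{Proof of Corollary \ref{cor:invariant}}
The rate is Lemma \ref{lem:compare} with $z_j=Z^j\one$ and $\delta=0$. It makes $\zeta$ a uniform limit of continuous functions. If $\zeta(x)>0$, then $\zeta(x)|S^t(x)|\le(Z_t\nu)(x)\to0$, so $x\in\mathbb{A}$. If $x\in\mathbb{A}$, then $\zeta(S^t(x))\to1$, so $\zeta(x)=w_t(x)\zeta(S^t(x))>0$ on taking $t$ large. Finally, $g=z-a\zeta$ has $\sect{g}<\infty$ and $Zg=g$, whence $|g|=Z^k|g|\le qr^k\sect{g}\,\nu\to0$. \qed

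\subsection{Proof of Lemma \ref{lem:fill}}
Let $\hn{g}\le1$ and $u=g-Tg$. Then $\hn{u}\le1$ and $Cu=\lambda Tg$, so $\sum_iu(x_i)^2=\langle Cu,u\rangle\le\lambda$. Put $\sigma=s-d/2$ and $m=\lfloor\sigma\rfloor+1$. Below, a polynomial has complex coefficients and degree at most $m$.

A cone contains a ball whose radius is proportional to its own. Hence there are $a,\varrho_0>0$ such that $\X\cap\B(x,\varrho)$ contains a ball $\B(x',2a\varrho)$ whenever $x\in\X$ and $0<\varrho\le\varrho_0$. Since the polynomials form a finite-dimensional space, there is $M\ge1/a$ such that all of them satisfy
\begin{equation}\label{eq:markov}
\sup_{\B(0,2)}|\nabla p|\le M\sup_{\B(0,a)}|p|.
\end{equation}
Set $\fd_0=\varrho_0/(2M)$ and $\varrho=2M\fd$. Fix $x\in\X$, take $x'$ as above, and write $\B=\B(x,\varrho)$.

\emph{Step 1: polynomials are controlled by their samples.} Each point of $\B(x',a\varrho)$ is within $\fd\le a\varrho$ of a sample, which then lies in $\B$. For a polynomial $p$, let $N=\max_{x_i\in\B}|p(x_i)|$ and $D=\sup_\B|\nabla p|$. Applying \eqref{eq:markov} to $p(x'+\varrho\,\cdot)$, and noting that $\B\subseteq\B(x',2\varrho)$, gives
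\[
2\fd D\le\sup_{\B(x',a\varrho)}|p|\le N+\fd D.
\]
Thus $\varrho D\le2MN$, and $|p(x)|\le N+\varrho D\le(1+2M)N$. If $p(0)=0$ and $|x|\le\varrho$, then $0\in\B$, so also $|p(x)|\le D|x|$. Therefore
\begin{equation}\label{eq:norming}
|p(x)|\le\frac{(1+2M)N}{\max\{|x|,\varrho\}}\,|x|\qquad\text{whenever }p(0)=0.
\end{equation}

\emph{Step 2: $u$ is close to such a polynomial.} There is $F:\R^d\to\mathbb{C}^d$ with
\[
u(y)=\int y^\top F(\xi)\,\e^{\ii\xi^\top y}\mu(\xi)\dd\xi\quad(y\in\X),\qquad\int|F|^2\mu\dd\xi=\hn{u}^2\le1.
\]
Indeed, for a finite combination $\sum_j\alpha_j\mathring\phi(y_j)$, both identities hold with $F(\xi)=\sum_j\alpha_jy_j\e^{-\ii\xi^\top y_j}$. They extend to $\cH$ by density, as $\mu$ is integrable. Define $p$ by restricting the first integral to $|\xi|\le1/\varrho$ and replacing $\e^{\ii\xi^\top y}$ by its Taylor polynomial of degree $m-1$ about $y=x$. Then $p$ is a polynomial with $p(0)=0$. On $\B$, the Taylor remainder is at most $(\varrho|\xi|)^m$. For $y\in\B\cap\X$, the Cauchy--Schwarz inequality and $\mu(\xi)\le c_2|\xi|^{-2s}$ therefore give
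\begin{equation}\label{eq:taylor}
|u(y)-p(y)|\le|y|\Big(c_2\int\min\{1,\varrho|\xi|\}^{2m}|\xi|^{-2s}\dd\xi\Big)^{1/2}=K\varrho^\sigma|y|.
\end{equation}
The integral converges because $0<\sigma<m$, and rescaling $\xi$ shows that $K$ depends only on $c_2$, $s$ and $d$.

\emph{Step 3: conclusion.} Samples in $\B$ satisfy $|x_i|\le2\max\{|x|,\varrho\}$. By \eqref{eq:taylor}, $N\le\sqrt\lambda+2K\varrho^\sigma\max\{|x|,\varrho\}$. Combining \eqref{eq:norming} with \eqref{eq:taylor} at $y=x$ yields
\[
|u(x)|\le\Big[K\varrho^\sigma+(1+2M)\big(\varrho^{-1}\sqrt\lambda+2K\varrho^\sigma\big)\Big]|x|.
\]
Since $\varrho=2M\fd$, this is the claimed bound. \qed

\end{document}
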